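# A Short Proof of the Null Limit Theorem for High-dimensional Change-point Detection Using Generalized Homogeneity Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based scans can detect changes in the distribution of a high-dimensional sequence, and their calibration requires a limit theorem that is uniform in the split point. Chakraborty, Wang and Zhang obtained such a theorem for a studentized generalized energy distance. We give a short, self-contained proof of it. The statistic is exactly a function of the double-centered distance, so no remainder process has to be studied. The denominator depends on the split only through a projection of rank at most $2n$, which a union bound controls. The numerator is a combination of one forward and one backward martingale. Apart from standard facts on weak convergence, we use only the scalar martingale central limit theorem and Doob's inequality. The argument also deletes a factor $n^4$ from one of the original assumptions. For independent and identically distributed coordinates, this removes the restriction $n=o(p^{1/2})$ between the sample size $n$ and the dimension $p$.

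## 1 Introduction

Change-point detection asks whether a sequence of observations keeps the same distribution throughout. A common approach is to compute a two-sample statistic at every split and take the maximum. Matteson and James (2014) did this with the energy distance in fixed dimension. In high dimensions the Euclidean energy distance can miss differences beyond the first two moments, which led Chakraborty and Zhang (2021) to a generalized energy distance and an associated $t$-statistic. Chakraborty, Wang and Zhang (2021), henceforth CWZ, built a scan from this statistic. Their main result, Theorem 3.1, states that under the null hypothesis the scan process converges weakly to a pivotal Gaussian process.

The proof in CWZ expands the distance into a leading term and a remainder. It then treats three multiparameter processes: the leading term, the remainder and the variance estimator. Each has its own pointwise limit and its own equicontinuity argument, and several steps draw on Lemmas D.1–D.4 of Chakraborty and Zhang (2021).

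Related limit theory is extensive. Hall (1984) and de Jong (1987) proved central limit theorems for degenerate U-statistics whose kernels vary with $n$. Döbler, Kasprzak and Peccati (2022a,b) developed functional versions, and Wang et al. (2022) obtained the Gaussian field $Q$ below for the inner-product kernel. These results do not cover the studentizer of CWZ, which is random and changes with the split. For a single split and a different studentizer, Gao and Shao (2023) worked directly with the double-centered kernel. Zhao and Feng (2026) used martingale arguments for a rank scan with deterministic standardization on a trimmed range. Closest to our algebra is Zhang (2026, Propositions 4.2 and 4.3), who identified the two-sample statistic as a regression $t$-statistic and its pooled variance as a residual mean square.

This paper reproves the theorem of CWZ, for the same statistic and on the whole interval $[0,1]$. The simplifications are the following.

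1. We apply the expansion of the distance to two moment conditions, not to the process. This eliminates the remainder process and weakens the assumptions.
2. We prove uniform consistency of the pooled variance by a rank count and a union bound. No equicontinuity argument or separate analysis of the three blocks is needed. This is the main new step.
3. We use two one-parameter martingales in place of a two-parameter process. One scalar central limit theorem gives their joint finite-dimensional limits and, through Doob's inequality, their tightness.

Several ingredients are known, and we include their proofs for completeness. Lemma 3.1 is contained in Zhang (2026). Lemma B.1 is a Burkholder-type inequality; see Rio (2009) for a sharper form of its martingale step. Lemma B.2 is the argument of Hall (1984) with weights. Deducing tightness of martingales from their finite-dimensional limits goes back to Brown (1971) and Loynes (1976).

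*Notation.* Let $X,X',Y,Y'$ be independent copies of one observation, and let $\|\cdot\|_q$ be the $L^q$ norm. For a kernel $f$, write $\|f\|_q=\|f(X,X')\|_q$. For symmetric kernels $f,f'$, put
$$\bar f(x,y)=f(x,y)-\mathbb Ef(x,X)-\mathbb Ef(X,y)+\mathbb Ef(X,X'),\qquad (f\star f')(x,y)=\mathbb E[f(x,X)f'(y,X)].$$
An *array* is a vector $x=(x_{ij})_{1\le i<j\le n}$, with the convention $x_{ji}=x_{ij}$. Arrays carry the inner product $\langle x,y\rangle=\sum_{i<j}x_{ij}y_{ij}$ and its norm $|x|$. We write $a_+=\max(a,0)$, and $\rightsquigarrow$ denotes weak convergence in the space $L^\infty([0,1])$ of bounded functions with the supremum norm. Limits are taken along an arbitrary sequence with $n,p\to\infty$.

## 2 Distance-based homogeneity tests

### 2.1 Generalized energy distance

Let $\mathcal S_1,\dots,\mathcal S_g$ cover $\{1,\dots,p\}$, and let $\rho_l$ be a metric of strong negative type on the coordinates in $\mathcal S_l$. The generalized Euclidean distance is
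$$\gamma(z,z')=\Big\{\sum_{l=1}^g\rho_l(z_{\mathcal S_l},z'_{\mathcal S_l})\Big\}^{1/2}.$$
Fix a split $4\le k\le n-4$. Throughout, $m=n-k$. For an array $x$, define
$$\widehat E_k(x)=\frac{2}{km}\sum_{i\le k<j}x_{ij}-\frac{2}{k(k-1)}\sum_{i<j\le k}x_{ij}-\frac{2}{m(m-1)}\sum_{k<i<j}x_{ij}.\tag{1}$$
When $x_{ij}=\gamma(X_i,X_j)$, this is the sample generalized energy distance between the two sides of the split.

### 2.2 Two-sample t-test

Let $s_i$ be the sum of $x_{ij}$ over the indices $j\ne i$ on the same side as $i$, and let $t_i$ be the sum over the opposite side. If $i,j$ lie on the same side $B$, of size $n_B\in\{k,m\}$, put
$$\tilde x_{ij}=x_{ij}-\frac{s_i+s_j}{n_B-2}+\frac{\sum_{l\in B}s_l}{(n_B-1)(n_B-2)}.\tag{2}$$
If $i\le k<j$, put
$$\tilde x_{ij}=x_{ij}-\frac{t_i}{m}-\frac{t_j}{k}+\frac{\sum_{l\le k}t_l}{km}.\tag{3}$$
For the distance array, these are the entries of the matrices $\widetilde A,\widetilde B,\widetilde D$ in Section 2.3 of CWZ. Their pooled variance weights the three block estimators by $k(k-3)/2$, $m(m-3)/2$ and $(k-1)(m-1)$. These weights cancel the normalizations of the blocks and sum to $d=\binom n2-2n+1$. The pooled variance and the $t$-statistic are therefore
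$$\widehat S_k^2(x)=\frac{4|\tilde x|^2}{d},\qquad T(k;x)=\frac{\widehat E_k(x)}{a_k\widehat S_k(x)},$$
where
$$a_k^2=\frac1{km}+\frac1{2k(k-1)}+\frac1{2m(m-1)}=\frac{(n-1)(n-2)}{2k(k-1)m(m-1)}.\tag{4}$$
We set $T(k;x)=0$ where it is undefined, that is, when $k<4$, $k>n-4$ or $\widehat S_k(x)=0$.

## 3 High-dimensional change-point detection

### 3.1 Problem statement

The null hypothesis $H_0$ is that $X_1,\dots,X_n\in\mathbb R^p$ are independent and identically distributed. Let $T_n(k)$ be $T(k;x)$ evaluated at $x_{ij}=\gamma(X_i,X_j)$. The scan process and the test statistic are
$$Z_n(r)=\frac{\lfloor nr\rfloor(n-\lfloor nr\rfloor)}{n^2}\,T_n(\lfloor nr\rfloor),\qquad M_n=\max_{4\le k\le n-4}Z_n(k/n).$$

### 3.2 Theoretical framework: Centering as a projection

**Lemma 3.1.** *Let $4\le k\le n-4$.*

*(i) There is a nonrandom orthogonal projection $P_k$ of rank at most $2n$ such that $\tilde x=x-P_kx$ for every array $x$.*

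*(ii) $T(k;x)$ is unchanged when $x_{ij}$ is replaced by $cx_{ij}+u_i+u_j$, for any $c>0$ and $u\in\mathbb R^n$.*

The proof is in Section B. By part (i), each split removes only $O(n)$ of the $\binom n2$ directions in the space of arrays. This is why the pooled variance hardly depends on the split.

### 3.3 Assumptions

Let $\tau^2=\mathbb E\gamma^2(X,X')$. As in CWZ, define kernels $L,R,H$ by
$$L=\frac{\gamma^2-\tau^2}{\tau^2},\qquad \frac\gamma\tau=1+\frac L2+R,\qquad H=\frac1\tau\,\overline{\gamma^2}=\tau\bar L,\tag{5}$$
and let $\sigma=\|H\|_2$.

**Assumption 3.1.** $\tau$ and $\sigma$ are positive and finite.

**Assumption 3.2.**
$$\frac{\mathbb EH^4(X,Y)}{n\sigma^4}\to0,\qquad \frac{\mathbb E[H(X,Y)H(X',Y)H(X,Y')H(X',Y')]}{\sigma^4}\to0.$$

**Assumption 3.3.** $\tau^4\,\mathbb ER^4(X,Y)/\sigma^4\to0$.

The hypotheses of CWZ imply these. Assumption 3.1 only says that $H$ and the ratios above are defined, and we do not need their uniform bounds on $\mathbb E\rho_l$. Assumption 3.2 is theirs. Their Assumption 3.3 is the stronger condition $n^4\tau^4\mathbb ER^4/\sigma^4\to0$.

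### 3.4 Asymptotic analysis under the null

Let $\{Q(a,b):0\le a\le b\le1\}$ be the centered Gaussian process with
$$\operatorname{cov}\big(Q(a,b),Q(a',b')\big)=\big(\min(b,b')-\max(a,a')\big)_+^2.\tag{6}$$
Both $Q(0,\cdot)$ and $Q(\cdot,1)$ are time-changed Brownian motions, and we take continuous versions. Then
$$G_0(r)=r(1-r)Q(0,1)-(1-r)Q(0,r)-rQ(r,1)$$
is continuous on $[0,1]$ and vanishes at both endpoints.

**Theorem 3.1.** *Under $H_0$ and Assumptions 3.1–3.3, $Z_n\rightsquigarrow G_0$ in $L^\infty([0,1])$. Consequently, $M_n\xrightarrow{d}\sup_{0<r<1}G_0(r)$.*

This contains Theorems 3.1 and 3.2 of CWZ.

**Remark 3.1.** Take $\gamma(z,z')=(\sum_l|z_l-z'_l|)^{1/2}$. Suppose the coordinates are independent draws from a fixed nondegenerate law with a finite eighth moment. Then $\tau H$ is a sum of $p$ independent and identically distributed double-centered terms. Hence $\tau^2\asymp p$ and $\sigma\asymp1$, and the ratios in Assumption 3.2 are $O(1/n)$ and $O(1/p)$.

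Moreover, $R=-\frac12(\sqrt{1+L}-1)^2$, so $\mathbb ER^4\le\mathbb EL^8=O(p^{-4})$. The central limit theorem for $\sqrt p\,L$ and Fatou's lemma show that this order is exact. In this example the condition of CWZ thus amounts to $n=o(p^{1/2})$, whereas Theorem 3.1 holds however $n$ and $p$ diverge.

## 4 Future directions

We have treated the null limit and have not revisited the power and localization theorems of CWZ. After Lemma A.1, the proof uses nothing about $\gamma$ except symmetry and condition (7). It therefore applies to any integrable symmetric kernel satisfying (7). Serially dependent data and the pooled-rank statistic of CWZ require further ideas, since the martingale property used here fails for them.

## 5 Supplementary information

All proofs follow the references.

---

# Supplementary Materials

Section A derives Theorem 3.1 from three auxiliary results. Section B proves these and Lemma 3.1. Besides the Cramér–Wold, Slutsky, portmanteau and continuous mapping theorems, we use the following textbook facts.

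* **Martingale central limit theorem** (Hall and Heyde, 1980, Corollary 3.1 and the remarks after it). If a martingale difference array satisfies $\sum_j\mathbb E\xi_j^4\to0$ and $\sum_j\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]\xrightarrow{P}v$ for a constant $v\ge0$, then $\sum_j\xi_j\xrightarrow{d}N(0,v)$.
* **Doob's inequality.** A nonnegative submartingale $U_0,\dots,U_J$ satisfies $\epsilon P(\max_jU_j\ge\epsilon)\le\mathbb EU_J$.
* **Criterion for weak convergence** (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.7). Finitely many processes converge jointly in $L^\infty([0,1])$ if their joint finite-dimensional distributions converge and each is asymptotically equicontinuous. For a process $W_n$, the latter means that for every $\epsilon>0$,
$$\lim_{\delta\downarrow0}\limsup_nP\Big(\sup_{|r-s|\le\delta}|W_n(r)-W_n(s)|>\epsilon\Big)=0.$$

The hypotheses of Theorem 3.1 are in force throughout.

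## A Proof of Theorem 3.1

Let $h=\bar\gamma/\|\bar\gamma\|_2$ and $\kappa=\|h\|_4^4$. The following lemma is the only place where the expansion (5) is used.

**Lemma A.1.** *The kernel $h$ is well defined for large $n$, and*
$$\kappa/n\to0,\qquad \|h\star h\|_2\to0.\tag{7}$$

By construction, $h$ is symmetric, $\|h\|_2=1$ and $\mathbb Eh(x,X)=0$. Let $\mathbf h$ be the array with entries $h_{ij}=h(X_i,X_j)$. We have
$$\gamma(X_i,X_j)=\|\bar\gamma\|_2\,h_{ij}+u_i+u_j,\qquad u_i=\mathbb E[\gamma(X_i,X)\mid X_i]-\tfrac12\mathbb E\gamma(X,X').$$
Lemma 3.1(ii) therefore gives the exact identity $T_n(k)=T(k;\mathbf h)$. Define
$$Q_n(a,b)=\frac{\sqrt2}{n}\sum_{na<i<j\le nb}h_{ij}.$$

**Theorem A.1.** $\big(Q_n(0,\cdot),Q_n(\cdot,1)\big)\rightsquigarrow\big(Q(0,\cdot),Q(\cdot,1)\big)$.

**Theorem A.2.** $\max_{4\le k\le n-4}\big|\widehat S_k^2(\mathbf h)/4-1\big|\xrightarrow{P}0$.

**Proof of Theorem 3.1.** For $r\in[0,1]$, put $k=\lfloor nr\rfloor$, $\alpha=(k-1)/(n-1)$, $\beta=(m-1)/(n-1)$ and
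$$G_n(r)=\alpha\beta\,Q_n(0,1)-\beta\,Q_n(0,r)-\alpha\,Q_n(r,1).$$
Since $\alpha\to r$ and $\beta\to1-r$ uniformly, Theorem A.1 gives $G_n\rightsquigarrow G_0$.

Let $4\le k\le n-4$. In (1), write the cross sum as the total sum minus the two within-side sums. This gives
$$\frac{km}{2}\widehat E_k(\mathbf h)=\frac n{\sqrt2}\Big\{Q_n(0,1)-\frac{Q_n(0,r)}{\alpha}-\frac{Q_n(r,1)}{\beta}\Big\}=\frac{n\,G_n(r)}{\sqrt2\,\alpha\beta}.$$
Together with (4), it follows that $Z_n=\lambda_nG_n$ on $[0,1]$, where
$$\lambda_n(r)=\frac{2}{\widehat S_k(\mathbf h)}\Big\{\frac{(n-1)^3}{n^2(n-2)}\cdot\frac{k}{k-1}\cdot\frac{m}{m-1}\Big\}^{1/2},$$
and $\lambda_n(r)=0$ wherever $T$ was set to zero by convention.

The square root is at most $4/3$, and it tends to $1$ uniformly on $[\delta,1-\delta]$ for each $\delta\in(0,1/2)$. By Theorem A.2, we thus have $\sup_{[\delta,1-\delta]}|\lambda_n-1|\xrightarrow{P}0$, and $\sup_{[0,1]}|\lambda_n-1|\le1$ with probability tending to one. Since $\sup|G_n|=O_p(1)$, the portmanteau theorem yields
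$$\limsup_nP\Big(\sup_{[0,1]}|Z_n-G_n|>\epsilon\Big)\le P\Big(\sup_{r\notin[\delta,1-\delta]}|G_0(r)|\ge\epsilon\Big).$$
The right side tends to zero as $\delta\downarrow0$, because $G_0$ is continuous and vanishes at $0$ and $1$. Hence $Z_n\rightsquigarrow G_0$.

Finally, $\sup_rZ_n(r)=\max(M_n,0)$ and $M_n\ge Z_n(4/n)\xrightarrow{P}G_0(0)=0$. So $M_n=\sup_rZ_n(r)+o_p(1)$, and the continuous mapping theorem gives the limit of $M_n$. ∎

## B Technical Appendix

**Proof of Lemma 3.1.** Let $\mathcal A_k$ consist of the arrays that equal $u_i+u_j$ on same-side pairs and $u_i'+u_j'$ on cross pairs, for some $u,u'\in\mathbb R^n$. Its dimension is at most $2n$. Let $P_k$ be the orthogonal projection onto it.

By (2) and (3), $x-\tilde x\in\mathcal A_k$. An array is orthogonal to $\mathcal A_k$ exactly when all its same-side and cross row sums vanish. The same-side row sum of $\tilde x$ at $i\in B$ is
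$$s_i-\frac{(n_B-2)s_i+\sum_{l\in B}s_l}{n_B-2}+\frac{\sum_{l\in B}s_l}{n_B-2}=0.$$
The cross row sums vanish because (3) is the usual row and column centering of a rectangular matrix. This proves (i).

For (ii), the maps $x\mapsto\tilde x$ and $x\mapsto\widehat E_k(x)$ are linear, so it suffices to check that both vanish at $x_{ij}=u_i+u_j$. The first does because this array lies in $\mathcal A_k$. The second equals $2(\mu+\mu')-2\mu-2\mu'=0$, where $\mu,\mu'$ are the averages of $u$ over the two sides. ∎

**Proof of Lemma A.1.** Double-centering (5) gives $2\bar\gamma/\sigma=h_0+e$, where $h_0=H/\sigma$ and $e=2\tau\bar R/\sigma$. Here $\|h_0\|_2=1$, and Assumption 3.2 says that $\|h_0\|_4^4=o(n)$ and $\|h_0\star h_0\|_2^2\to0$. By Jensen's inequality and Assumption 3.3,
$$\|e\|_2\le\|e\|_4\le8\tau\|R\|_4/\sigma\to0.$$
Hence $c=\|h_0+e\|_2\to1$, and $h=(h_0+e)/c$ satisfies $\|h\|_4=o(n^{1/4})$. The Cauchy–Schwarz inequality gives $\|f\star f'\|_2\le\|f\|_2\|f'\|_2$, so
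$$c^2\|h\star h\|_2\le\|h_0\star h_0\|_2+2\|e\|_2+\|e\|_2^2\to0.\qquad∎$$

For a nonrandom array $w$, write
$$\langle w,\mathbf h\rangle=\sum_j\xi_j,\qquad \xi_j=\sum_{i<j}w_{ij}h_{ij}.\tag{8}$$
Because $\mathbb Eh(x,X)=0$, both are sums of martingale differences. The filtration is $\mathcal F_j=\sigma(X_1,\dots,X_j)$ for the outer sum and $\sigma(X_j,X_1,\dots,X_i)$, $i<j$, for the inner sum.

**Lemma B.1.** *For every nonrandom array $w$, $\|\langle w,\mathbf h\rangle\|_2=|w|$ and $\|\langle w,\mathbf h\rangle\|_4^2\le16\sqrt\kappa\,|w|^2$.*

**Proof.** The first claim follows from orthogonality of martingale differences. For the second, let $S,\xi\in L^4$ with $\mathbb E[\xi\mid S]=0$. Using $\mathbb ES^3\xi=0$, the bound $4S\xi^3\le2S^2\xi^2+2\xi^4$ and Cauchy–Schwarz, we get
$$\mathbb E(S+\xi)^4\le\mathbb ES^4+8\,\mathbb ES^2\xi^2+3\,\mathbb E\xi^4\le\big(\|S\|_4^2+4\|\xi\|_4^2\big)^2.$$
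By induction, $\|\sum_j\eta_j\|_4^2\le4\sum_j\|\eta_j\|_4^2$ for any martingale differences $\eta_j$. Apply this to both sums in (8). ∎

**Lemma B.2.** *If the nonrandom arrays $w=w^{(n)}$ satisfy $\max|w_{ij}|\le C/n$ and $|w|^2\to v$, then $\langle w,\mathbf h\rangle\xrightarrow{d}N(0,v)$.*

**Proof.** Lemma B.1, applied to each $\xi_j$, gives $\sum_j\mathbb E\xi_j^4\le256\,C^4\kappa/n\to0$. With $K=h\star h$,
$$V_j:=\mathbb E[\xi_j^2\mid\mathcal F_{j-1}]=\sum_{i<j}w_{ij}^2K(X_i,X_i)+2\sum_{i<l<j}w_{ij}w_{lj}K(X_i,X_l).$$
Since $\mathbb EK(x,X)=0$, the terms on the right are pairwise uncorrelated. Also $\mathbb EK(X,X)^2\le\kappa$ by Jensen's inequality. Therefore
$$\operatorname{var}V_j\le C^4n^{-4}\big(n\kappa+2n^2\|K\|_2^2\big).$$
As $\sum_j\mathbb EV_j=|w|^2$, the triangle inequality and (7) give
$$\Big\|\sum_jV_j-|w|^2\Big\|_2\le C^2\big(\kappa/n+2\|K\|_2^2\big)^{1/2}\to0.$$
The martingale central limit theorem now applies. ∎

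**Proof of Theorem A.1.** A fixed linear combination $\sum_lc_lQ_n(a_l,b_l)$ has the form $\langle w,\mathbf h\rangle$ with $\max|w_{ij}|=O(1/n)$. Let $n_{ll'}$ be the number of integers in $(na_l,nb_l]\cap(na_{l'},nb_{l'}]$. By (6),
$$|w|^2=\frac2{n^2}\sum_{l,l'}c_lc_{l'}\binom{n_{ll'}}2\to\operatorname{var}\Big(\sum_lc_lQ(a_l,b_l)\Big).$$
Lemma B.2 and the Cramér–Wold theorem show that the finite-dimensional distributions of $Q_n$ converge to those of $Q$.

For equicontinuity, fix $\epsilon>0$, divide $[0,1]$ into $q$ equal cells, and let $[a,b]$ be one of them. On this cell, $D_n(r)=Q_n(0,r)-Q_n(0,a)$ is a martingale with respect to $\mathcal F_{\lfloor nr\rfloor}$. Its final value $D_n(b)$ converges in law to $\zeta\sim N(0,b^2-a^2)$, where $b^2-a^2\le2/q$. The sequence $D_n(b)$ is uniformly integrable, since $\mathbb ED_n(b)^2\le1$. Doob's inequality for the submartingale $(|D_n|-\epsilon)_+$ therefore gives
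$$\limsup_nP\Big(\sup_{[a,b]}|D_n|\ge2\epsilon\Big)\le\frac{\mathbb E(|\zeta|-\epsilon)_+}{\epsilon}\le\frac{\mathbb E\zeta^4}{\epsilon^4}\le\frac{12}{q^2\epsilon^4}.$$
Two points at distance at most $1/q$ lie in the same cell or in adjacent cells. Summing over the cells,
$$\limsup_nP\Big(\sup_{|r-s|\le1/q}|Q_n(0,r)-Q_n(0,s)|>6\epsilon\Big)\le\frac{12}{q\epsilon^4},$$
which tends to zero as $q\to\infty$.

As $r$ decreases, $Q_n(r,1)$ is a martingale with respect to $\sigma(X_i:i>nr)$. Its increment over $[a,b]$ has limiting variance $(1-a)^2-(1-b)^2\le2/q$. The same argument, run from right to left, shows that $Q_n(\cdot,1)$ is asymptotically equicontinuous. ∎

**Proof of Theorem A.2.** By Lemma 3.1(i),
$$\frac{\widehat S_k^2(\mathbf h)}4=\frac{|\mathbf h|^2}{d}-\frac{|P_k\mathbf h|^2}{d},\qquad d\sim\frac{n^2}2.$$
The first term does not depend on $k$. The sum $|\mathbf h|^2=\sum_{i<j}h_{ij}^2$ has mean $\binom n2$. Each summand is independent of all but at most $2n$ of the summands, and each covariance is at most $\kappa$. Hence $\operatorname{var}|\mathbf h|^2\le n^3\kappa=o(n^4)$, and $|\mathbf h|^2/d\xrightarrow{P}1$.

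For the second term, choose a nonrandom orthonormal basis $(w_l)$ of the range of $P_k$. It has at most $2n$ elements, and $|P_k\mathbf h|^2=\sum_l\langle w_l,\mathbf h\rangle^2$. By the triangle inequality and Lemma B.1,
$$\big\||P_k\mathbf h|^2\big\|_2\le\sum_l\|\langle w_l,\mathbf h\rangle\|_4^2\le32\,n\sqrt\kappa.$$
Consequently,
$$\mathbb E\max_k|P_k\mathbf h|^4\le\sum_k\mathbb E|P_k\mathbf h|^4\le1024\,n^3\kappa=o(n^4),$$
and so $\max_k|P_k\mathbf h|^2/d\xrightarrow{P}0$. ∎
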